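\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\RR}{\mathcal R}
\newcommand{\LL}{\mathscr L^2}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\la}{\lambda}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Conditional stability and minimax risk]{Conditional Stability and Minimax Risk in Nonlinear Statistical Inverse Problems}
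\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far conditional stability determines the statistical difficulty of a given nonlinear inverse problem. The data are measured in seminorms in which white noise has size one, and a different seminorm is allowed at every point of the data space. For any forward operator with uniformly bounded values, a known design distribution and $m$ independent observations with Bernstein noise, we show that an estimator attains the best stability estimate of this kind at the noise level $m^{-1/2}\log^{3/2}m$. No continuity, convexity or entropy bound is needed. For operators with totally bounded range we prove converse results. With scalar outputs and a noise class containing two-point laws, every estimator yields such a stability estimate at the level $1/m$. The level improves to $m^{-(1+b)/(2+b)}$ if the range is bounded in a reproducing kernel Hilbert space with effective dimension $O(\la^{-b})$. For sub-Gaussian noise with arbitrary dependence, the minimax risk is characterized, up to absolute constants in the risk and in the noise level, by the stability estimates whose seminorm is attached to the solution instead of the data. An example shows that the two risks can differ by a factor of almost $\sqrt m$.
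\end{abstract}
\maketitle

\section{Introduction}
Let $A$ be a nonlinear operator whose values are functions from a Polish space $X$ into a real separable Hilbert space $Y$. We want to solve
\[
A(\hat f)=\hat g
\]
from the observations $y_i=\hat g(x_i)+\varepsilon_i$, $1\le i\le m$. The inputs $x_i$ are drawn from a distribution $\nu$, and $\hat f$ is known to lie in a set $Q$.

Abhishake \cite{Abh} analyses Tikhonov regularization in a Hilbert scale $(\HH_a)$ for this problem. As in \cite{EH,WH}, assumptions on a derivative of $A$ are replaced by a conditional stability estimate
\begin{equation}\label{classical}
\norm{f-f'}_{\HH_{-p}}\le\alpha\norm{A(f)-A(f')}_{\LL(\nu)}^s .
\end{equation}
The noise is then controlled in one weak norm, in which its size is given by the effective dimension of a kernel. This leaves a basic question open. Is conditional stability only a convenient sufficient condition, or does it govern the accuracy with which a given nonlinear problem can be solved?

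Stability in the $\LL(\nu)$-norm gives a rough answer. Its modulus at the level $m^{-1/2}$ is the two-point lower bound. Its modulus at the nonparametric prediction rate is the upper bound used in \cite{NGW}; see also the survey \cite{AHM}. Sharp answers are known for linear operators on convex sets. Donoho \cite{Don} treats linear functionals. Juditsky and Nemirovski \cite{JN} minimize the residual in one well chosen weak seminorm and prove near-optimality for spectratopes. We know of no comparable theory for arbitrary nonlinear operators, and Example~\ref{ex:gain} shows that one seminorm is not enough for them.

We therefore let the seminorm vary. Call a seminorm $q$ on $\LL(\nu)$ admissible if white noise has expected size at most one in it, and put
\[
\omega(\delta)=\sup_h\ \inf_{q\text{ admissible}}\ \diam\{f\in Q: q(A(f)-h)\le\delta\}.
\]
This is the best conditional stability estimate available when the seminorm $q=q_h$ may be adapted to the data $h$. To use it, one must produce from the sample a function $h$ which is close to $\hat g$ in the very seminorm that $h$ selects. Uniform concentration is not available, because the seminorms $q_h$ are unrelated. Splitting the sample once does not suffice for this purpose, because each correction of $h$ changes $q_h$. We show that the task can nevertheless be solved at the parametric rate, up to a logarithmic factor.

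Our main results are the following. Here $\RR_m$ is the minimax risk for independent observations, and the loss is any pseudo-metric.
\begin{itemize}
\item[-] For every operator with uniformly bounded values, Bernstein noise and known $\nu$, we have $\RR_m\le\omega(Cm^{-1/2}\log^{3/2}m)$ (Theorem~\ref{thm:upper}). Knowledge of $\nu$ is not needed for scalar outputs, sub-Gaussian noise and a range bounded in a reproducing kernel Hilbert space (RKHS). The logarithmic factor is then $\log^2m$ (Theorem~\ref{thm:design}).
\item[-] Conversely, $\RR_m\ge\frac18\omega(c/m)$ for scalar outputs, a totally bounded range and a noise class containing two-point laws. In the RKHS setting with effective dimension $O(\la^{-b})$, we get $\RR_m\ge\frac18\omega(cm^{-(1+b)/(2+b)})$ (Theorem~\ref{thm:lower}). For $b<1$, neither this exponent nor the exponent $1/2$ above can be improved for general losses.
\item[-] For sub-Gaussian noise with arbitrary dependence and a totally bounded range, the minimax risk is equivalent to a second modulus $\omega^*$, in which the seminorm depends on the solution (Theorem~\ref{thm:general}). Up to constants, $\omega$ never exceeds $\omega^*$, and it can be smaller by a factor of almost $\sqrt m$.
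\end{itemize}
Thus the characterization is exact for dependent noise. For independent noise it leaves a gap in the noise level, which is inherent in $\omega$. Our results concern statistical accuracy only, and we do not claim that the estimators can be computed efficiently.

Several ingredients come from elsewhere. Correcting a predictor along a violated test is the method of outcome indistinguishability \cite{DKRRY} and targeted learning \cite{LR}. With a fresh sample for each correction, it leads to the level $m^{-1/4}$. Noarov and Roth \cite{NR} reach the nearly optimal sample size for a fixed finite family of tests that are evaluated at the input and the prediction. Our tests depend on the whole function $h$ in an arbitrary way. Description length penalties go back to \cite{BC}, and the comparison with a midpoint is in the spirit of \cite{Aud}. Logarithmically many rounds of increasing regularization occur in convex stochastic optimization \cite{FSSSSW}. The duality between tests and priors resembles that for statistical queries \cite{Fel}, and our lower bound adapts the second moment method of \cite{IS}. The main new step is the contraction of description lengths in Proposition~\ref{prop:key}.

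Section~\ref{sec:not} contains the assumptions and the two moduli. The upper bound is proved in Section~\ref{sec:conv}, and the converse results in Section~\ref{sec:converse}. Section~\ref{sec:design} treats an unknown design distribution. In Section~\ref{sec:rates} we return to Hilbert scales and give the examples. The Appendix collects the concentration inequalities.

\section{Notation and Assumptions}\label{sec:not}
We write $\LL=\LL(X,\nu;Y)$, with inner product $\inner{\cdot,\cdot}_\nu$ and norm $\norm{\cdot}_\nu$. For a fixed $B>0$, let $\GG$ be the set of measurable $h:X\to Y$ with $\sup_x\norm{h(x)}_Y\le B$. Pointwise projection onto the ball of radius $B$ defines a non-expansive map $\Pi:\LL\to\GG$.

The solution space is a pseudo-metric space $(\HH,d)$. The main case is a Hilbert space with its norm, but $d$ may also measure the error in a functional. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, consists of independent copies of a pair $(x,y)$ with $x\sim\nu$.

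\begin{assumption}[The true solution]\label{as:sol}
The operator $A$ maps a set $Q\subset\HH$ into $\GG$, and $\E[y\,|\,x]=A(\hat f)(x)$ for some $\hat f\in Q$.
\end{assumption}

We use the noise condition of \cite{Abh}.

\begin{assumption}[Noise condition]\label{as:noise}
The noise $\varepsilon=y-A(\hat f)(x)$ satisfies, almost surely,
\[
\E\big[e^{\norm{\varepsilon}_Y/M}-\norm{\varepsilon}_Y/M-1\,\big|\,x\big]\le\Sigma^2/(2M^2).
\]
\end{assumption}

For fixed $\nu$, the minimax risk $\RR_m$ is the infimum of all $r$ for which some estimator $\fz$ satisfies $\PP\{d(\fz,\hat f)>r\}\le1/20$ under every distribution allowed by Assumptions~\ref{as:sol} and~\ref{as:noise}. The upper bound needs nothing more. The other results use one of the next two conditions.

\begin{assumption}[Compactness]\label{as:comp}
The set $A(Q)$ is totally bounded in $\LL$.
\end{assumption}

\begin{assumption}[Reproducing kernel Hilbert space]\label{as:ker}
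We have $Y=\mathbb R$, and $\HH'$ is a separable RKHS with a measurable kernel satisfying $K(x,x)\le\kappa^2$. Moreover, $\norm{A(f)}_{\HH'}\le D$ for all $f\in Q$.
\end{assumption}

Under Assumption~\ref{as:ker} the embedding $I_\nu:\HH'\to\LL$ is compact, so Assumption~\ref{as:comp} holds. Put $T_\nu=I_\nu^*I_\nu$. The effective dimension is $\NN(\la)=\operatorname{tr}((T_\nu+\la)^{-1}T_\nu)\le\kappa^2/\la$. The spectral projection $P_\la$ of $I_\nu I_\nu^*$ for $[\la,\infty)$ satisfies
\begin{equation}\label{spectral}
\operatorname{rank}P_\la\le2\NN(\la),\qquad
\norm{v}_\nu^2\le\norm{P_\la v}_\nu^2+\la\norm{v}_{\HH'}^2\quad(v\in\HH').
\end{equation}

Let $W$ be white noise on $\LL$, that is, the centred Gaussian process with $\E W(u)W(v)=\inner{u,v}_\nu$.

\begin{definition}[Stability moduli]
A seminorm is \emph{admissible} if it has the form $q(v)=\sup_{u\in U}|\inner{v,u}_\nu|$ for a countable set $U\subset\LL$ with $\E\sup_{u\in U}|W(u)|\le1$. With $\diam\emptyset=0$, we define
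\begin{align*}
\omega(\delta)&=\sup_{h\in\GG}\ \inf_q\ \diam\{f\in Q:q(A(f)-h)\le\delta\},\\
\omega^*(\delta)&=\inf_{(q_f)_{f\in Q}}\ \sup_{h\in\LL}\ \diam\{f\in Q:q_f(A(f)-h)\le\delta\},
\end{align*}
where $q$ and all $q_f$ are admissible.
\end{definition}

An admissible seminorm satisfies
\begin{equation}\label{lip}
q(v)\le\sqrt{\pi/2}\,\norm{v}_\nu\le1.26\norm{v}_\nu .
\end{equation}
By Jensen's inequality, $q\circ P$ is then admissible for every orthogonal projection $P$. A seminorm with $q=q\circ P$, where $P$ has finite rank, is admissible exactly when $\E q(Z)\le1$ for a standard Gaussian vector $Z$ in the range of $P$.

Put $a_n=1+\log n$. We use the convex hull form of the majorizing measure theorem \cite[Theorem~2]{Tal}. It gives an absolute constant $C_0$ such that for each admissible $q$ there are $u_n\in\LL$ with $\norm{u_n}_\nu\le1$ and
\begin{equation}\label{tal}
q(v)\le C_0\sup_{n\ge1}|\inner{v,u_n}_\nu|/\sqrt{a_n}\qquad(v\in\LL).
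\end{equation}
A random element $\xi$ of $\LL$ is called \emph{$\tau$-sub-Gaussian} if $\E e^{\inner{\xi,u}_\nu}\le e^{\tau^2\norm{u}_\nu^2/2}$ for all $u$. For such $\xi$ and admissible $q$, inequality \eqref{tal} gives
\begin{equation}\label{tail}
\PP\{q(\xi)>3C_0\tau\}\le\sum_{n\ge1}2e^{-9a_n/2}\le1/20 .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:sol} and~\ref{as:noise} hold, let $0<\eta<1$, and put
\[
\delta_m=C_1(B+M+\Sigma)\sqrt{\frac{\log^3m+\log m\,\log(1/\eta)}{m}},
\]
where $C_1$ is a suitable absolute constant. For every $\rho>\omega(\delta_m)$ there is an estimator such that, for every $\hat f\in Q$, we have $d(\fz,\hat f)\le\rho$ with confidence $1-\eta$. The estimator may depend on $\nu$. In particular, $\RR_m\le\omega(Cm^{-1/2}\log^{3/2}m)$, where $C$ depends only on $B,M,\Sigma$.
\end{theorem}

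We first describe the scheme that constructs the data. Let $(q_h)_{h\in\GG}$ be any family of admissible seminorms, and let $(u_{h,n})_{n\ge1}$ be the functions given by \eqref{tal} for $q_h$. For a number $\gamma\ge B^2/m$, put
\begin{gather*}
J=\lceil\log m\rceil,\qquad t_0=6+\log(J/\eta),\qquad\la=(48J)^2\gamma,\\
\tau^2=12(\la+\gamma t_0),\qquad\la_j=\la(1+j/J)\quad(1\le j\le J).
\end{gather*}

A \emph{program} is a finite, correctly bracketed word in the letters $(n,\pm)$, $n\ge1$, and two brackets. Each program $w$ defines a map of $\GG$ into itself:
\begin{itemize}
\item[-] the empty word is the identity;
\item[-] the letter $(n,\pm)$ maps $h$ to $\Pi(h\pm\tau\sqrt{a_n}\,u_{h,n})$;
\item[-] the concatenation $ww'$ maps $h$ to $w'(w(h))$;
\item[-] the word $[w]$ maps $h$ to $\frac12(h+w(h))$.
\end{itemize}
The letter $(n,\pm)$ has length $3a_n$ and each bracket has length $3$. The length $|w|$ is the sum of the lengths of the symbols of $w$. Since $2e^{-3}(1+\sum_nn^{-3})\le1/2$, we have
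\begin{equation}\label{kraft}
\sum_we^{-|w|}\le2 .
\end{equation}

Given fidelity terms $\EE_1,\dots,\EE_J:\GG\to[0,\infty)$, we run an iterated Tikhonov scheme in which the penalty is the length. Starting from $h_0=0$, let
\begin{equation}\label{scheme}
w_j\in\argmin_w\big\{\EE_j(w(h_{j-1}))+\la_j|w|\big\},\qquad h_j=w_j(h_{j-1}).
\end{equation}
A minimizer exists because there are finitely many programs of bounded length. Ties are broken by a fixed enumeration. Only countably many functions can be reached from $0$, so no measurability of $h\mapsto q_h$ is required.

\begin{proposition}\label{prop:key}
Let $g\in\GG$, and let $\EE_1,\dots,\EE_J$ be independent random functionals. Write
\[
\Delta_j(h,h')=\EE_j(h)-\EE_j(h'),\qquad\Delta(h,h')=\norm{g-h}_\nu^2-\norm{g-h'}_\nu^2 .
\]
Suppose that for each $j$, each fixed pair $h,h'\in\GG$ and each $t\ge1$, the bound
\begin{equation}\label{dev}
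|\Delta_j(h,h')-\Delta(h,h')|\le\sqrt{\gamma t}\,\norm{h-h'}_\nu+\gamma t
\end{equation}
holds with probability at least $1-2e^{-t}$. Then, with confidence $1-\eta$,
\[
q_{h_J}(g-h_J)\le C_0\tau .
\]
\end{proposition}

The program $w_{j+1}$ could have been appended in round $j$ at a lower price. So it is worth its price in round $j+1$ only to the extent that the two fidelity terms disagree. We will see that this makes the lengths decrease geometrically, until the last program is too short to overfit.

\begin{proof}
The functional $\EE_j$ is independent of $h_{j-1}$. Conditionally on $h_{j-1}$, we apply \eqref{dev} for every pair of programs $(w,w')$ with
\[
h=w(h_{j-1}),\qquad h'=w'(h),\qquad t=|w|+|w'|+t_0 .
\]
By \eqref{kraft}, these bounds hold for all $j,w,w'$ outside an event of probability $8Je^{-t_0}\le\eta$. We assume them from now on, and write $\ell_j=|w_j|$.

\emph{Step 1: the first length.} Compare $w_1$ with the empty word. With $t=\ell_1+t_0$, this gives
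\[
\la\ell_1\le\Delta_1(0,h_1)\le B^2+B\sqrt{\gamma t}+\gamma t\le2B^2+2\gamma(\ell_1+t_0).
\]
Since $\la\ge48^2\gamma$ and $\gamma\ge B^2/m$, we obtain
\begin{equation}\label{first}
\ell_1-t_0\le4B^2/\la\le m/3\le3^{J-1}.
\end{equation}

\emph{Step 2: contraction.} Fix $1\le j<J$. Put $h=h_j$, $h'=h_{j+1}$, $h''=\frac12(h+h')$ and
\[
t=\ell_j+\ell_{j+1}+6+t_0,\qquad E=\sqrt{\gamma t}\,\norm{h-h'}_\nu+\gamma t .
\]
In round $j$, compare $w_j$ with $w_jw_{j+1}$ and with $w_j[w_{j+1}]$. In round $j+1$, compare $w_{j+1}$ with the empty word. Together with \eqref{dev}, the three comparisons give
\begin{align}
\Delta(h,h')&\le\la_j\ell_{j+1}+E,\label{c1}\\
\Delta(h,h'')&\le\la_j(\ell_{j+1}+6)+E,\label{c2}\\
\Delta(h,h')&\ge\la_{j+1}\ell_{j+1}-E.\label{c3}
\end{align}
By the parallelogram identity, \eqref{c2}, \eqref{c3} and Young's inequality,
\begin{align*}
\tfrac14\norm{h-h'}_\nu^2&=\Delta(h,h'')-\tfrac12\Delta(h,h')\le2\la t+\tfrac32E\\
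&\le2\la t+\tfrac18\norm{h-h'}_\nu^2+6\gamma t .
\end{align*}
Hence $\norm{h-h'}_\nu\le5\sqrt{\la t}$, and so $E\le6\sqrt{\gamma\la}\,t=\la t/(8J)$. Now \eqref{c1} and \eqref{c3} yield
\[
\frac{\la}{J}\,\ell_{j+1}=(\la_{j+1}-\la_j)\ell_{j+1}\le2E\le\frac{\la t}{4J}.
\]
Thus $4\ell_{j+1}\le t\le\ell_j+\ell_{j+1}+2t_0$, which means that
\[
\ell_{j+1}-t_0\le\tfrac13(\ell_j-t_0).
\]
With \eqref{first} we conclude that $\ell_J\le t_0+1\le2t_0$.

\emph{Step 3: no test is violated.} Let $h=h_J$. Suppose that $\pm\inner{g-h,u_{h,n}}_\nu>\tau\sqrt{a_n}$ for some $n$ and some sign. Let $h'$ be the image of $h$ under the letter $(n,\pm)$. Since $\Pi$ is non-expansive and fixes $g$ and $h$, we have
\[
\norm{h-h'}_\nu\le\tau\sqrt{a_n},\qquad\Delta(h,h')>2\tau^2a_n-\tau^2a_n=\tau^2a_n .
\]
Compare $w_J$ with $w_J(n,\pm)$. With $t=\ell_J+3a_n+t_0\le4t_0a_n$, we get
\[
\tau^2a_n<6\la a_n+\tau\sqrt{a_n\gamma t}+\gamma t\le6\la a_n+\tfrac12\tau^2a_n+6\gamma t_0a_n .
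\]
This contradicts the definition of $\tau$. Therefore $|\inner{g-h,u_{h,n}}_\nu|\le\tau\sqrt{a_n}$ for all $n$, and \eqref{tal} gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each $h\in\GG$, choose an admissible $q_h$ such that the set
$Q_h=\{f\in Q:q_h(A(f)-h)\le\delta_m\}$
has diameter at most $\rho$. Choose $\Phi(h)\in Q_h$ if this set is not empty, and $\Phi(h)\in Q$ otherwise.

Take $J$ disjoint batches of $k=\lfloor m/J\rfloor\ge m/(2J)$ observations. Let $\EE_j(h)$ be the mean of $\norm{h(x_i)-y_i}_Y^2$ over batch $j$. By Proposition~\ref{prop:bern}, condition \eqref{dev} holds with $g=A(\hat f)$ and $\gamma=128(B+M+\Sigma)^2J/m$. For a suitable $C_1$ we have $C_0\tau\le\delta_m$. Proposition~\ref{prop:key} then shows that $\hat f\in Q_{h_J}$ with confidence $1-\eta$. So $\fz=\Phi(h_J)$ has the required property.
\end{proof}

\section{Converse results}\label{sec:converse}
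The converse results rest on a duality between admissible seminorms and sub-Gaussian distributions.

\begin{lemma}\label{lem:dual}
Let $V$ be a subset of a finite dimensional subspace of $\LL$, and let $\tau>0$. At least one of the following holds.
\begin{enumerate}[(a)]
\item Some admissible $q$ satisfies $q\ge\tau/3$ on $V$.
\item Some random element $v$ with finitely many values, all in $V$, satisfies
\begin{equation}\label{psi}
\E\exp(\inner{v,u}_\nu^2/\tau^2)\le2\quad\text{whenever }\norm{u}_\nu\le1 .
\end{equation}
\end{enumerate}
Moreover, \eqref{psi} implies that $v$ multiplied by an independent random sign is $\tau$-sub-Gaussian, and that $v-\E v$ is $2\tau$-sub-Gaussian.
\end{lemma}

\begin{proof}
Suppose that (b) fails, and first let $V$ be finite and nonempty. Each distribution on $V$ violates \eqref{psi} for some $u$. By compactness of the simplex, finitely many $u$ suffice. The minimax theorem gives a distribution $\pi$ on them with
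\[
\int\exp(\inner{v,u}_\nu^2/\tau^2)\,d\pi(u)>2\qquad\text{for all }v\in V.
\]
Consider the Orlicz norm $\norm{\phi}_\psi=\inf\{a>0:\int e^{\phi^2/a^2}d\pi\le2\}$, and put $q(v)=\frac13\norm{\inner{v,\cdot}_\nu}_\psi$. Then $q\ge\tau/3$ on $V$. If $I=\int e^{\phi^2/4}d\pi$, Jensen's inequality gives $\int e^{\phi^2/(4I^2)}d\pi\le I^{1/I^2}\le2$, so that $\norm{\phi}_\psi\le2I$. Hence $\E\norm{W}_\psi\le2\sqrt2<3$, and $q$ is admissible.

For general $V$, let $P$ project onto its span. By \eqref{lip} and the Arzel\`a--Ascoli theorem, the admissible seminorms with $q=q\circ P$ form a compact set for locally uniform convergence. The closed subsets $\{q:q(v)\ge\tau/3\}$, $v\in V$, have the finite intersection property. This proves (a).

Finally, \eqref{psi} gives $\E\inner{v,u}_\nu^{2l}\le l!\,(\tau\norm{u}_\nu)^{2l}$ for all $u$. Since $(2l)!\ge2^l(l!)^2$, we get $\E\cosh\inner{v,u}_\nu\le e^{\tau^2\norm{u}_\nu^2/2}$. For an independent copy $v'$, convexity gives
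\[
\E e^{\inner{v-\E v,u}_\nu}\le\E\cosh\inner{v-v',u}_\nu\le\E\cosh\inner{v,2u}_\nu .\qedhere
\]
\end{proof}

A finitely supported distribution $\mu$ on $Q$ is called a \emph{$(\tau,\rho)$-prior} if, for independent $f,f'\sim\mu$, the element $A(f)-\E A(f)$ is $\tau$-sub-Gaussian and $\PP\{d(f,f')>\rho\}\ge1/3$.

\begin{proposition}\label{prop:prior}
Let $A(Q)\subset\GG$ satisfy Assumption~\ref{as:comp}. If $\omega(\delta)>\rho>0$, then an $(8\delta,\rho/4)$-prior exists. If a $(\tau,\rho)$-prior exists, then $\omega(3C_0\tau)\ge\rho$.
\end{proposition}

\begin{proof}
Choose $h\in\GG$ such that $\{f\in Q:q(A(f)-h)\le\delta\}$ has diameter greater than $\rho$ for every admissible $q$. For each $c\in Q$, all these sets meet $Q^c=\{f\in Q:d(f,c)>\rho/2\}$.

Let $V\subset A(Q^c)-h$ be a finite $\delta/4$-net of this set, and apply Lemma~\ref{lem:dual} with $\tau=4\delta$. In case (a), \eqref{lip} would give $q\ge(4/3-1.26/4)\delta>\delta$ on $A(Q^c)-h$, which is impossible. So there is a finitely supported distribution $\mu_c$ on $Q^c$ under which $A(f)-h$ satisfies \eqref{psi}.

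Let $\mu'$ be one of the distributions $\mu_c$. If every closed ball of radius $\rho/4$ centred in $Q$ has $\mu'$-measure at most $2/3$, take $\mu=\mu'$. Otherwise let $c$ be the centre of a ball of larger measure, and take $\mu=\frac12(\mu'+\mu_c)$. Then this ball has $\mu$-measure at least $1/3$, and $Q^c$ has $\mu$-measure at least $1/2$. In both cases $\PP\{d(f,f')>\rho/4\}\ge1/3$. Condition \eqref{psi} is preserved by mixing, so $\mu$ is an $(8\delta,\rho/4)$-prior.

For the second assertion, take $h=\E A(f)\in\GG$ and any admissible $q$. By \eqref{tail}, both $q(A(f)-h)$ and $q(A(f')-h)$ are at most $3C_0\tau$ with probability at least $9/10$. This event meets the event $\{d(f,f')>\rho\}$.
\end{proof}

Theorem~\ref{thm:upper} thus says that, up to its logarithmic factor, sub-Gaussian priors are the only obstruction to estimation. We next show that they are an obstruction.

\begin{theorem}\label{thm:lower}
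Let Assumptions~\ref{as:sol}--\ref{as:comp} hold with $Y=\mathbb R$ and $M,\Sigma\ge3B$. Then $\RR_m\ge\frac18\omega(\delta)$ for $\delta=B/(20m)$. Under Assumption~\ref{as:ker}, the same bound holds whenever
\begin{equation}\label{lowcond}
m^2\delta^2\big\{\delta^2(1+\NN(\la))+\la D^2\big\}\le c_1B^4\quad\text{for some }\la>0,
\end{equation}
where $c_1>0$ is an absolute constant. In particular, if $\NN(\la)\le C\la^{-b}$ with $0<b\le1$, it holds for $\delta=cm^{-(1+b)/(2+b)}$, where $c>0$ depends only on $B,D,C,b$.
\end{theorem}

\begin{proof}
Let $0<\rho<\omega(\delta)$ and $\tau=8\delta$, and let $\mu$ be a $(\tau,\rho/4)$-prior. For independent $f,f'\sim\mu$, put $\bar g=\E A(f)$, $v=A(f)-\bar g$ and $v'=A(f')-\bar g$.

For $g\in\GG$, let $\PP_g$ be the law of the sample when $y\in\{-2B,2B\}$ has conditional mean $g(x)$. The noise is then bounded by $3B$ and has variance at most $4B^2$, so Assumption~\ref{as:noise} holds. The likelihood ratios $\Lambda_f=d\PP_{A(f)}/d\PP_{\bar g}$ satisfy
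\[
\Gamma(f,f'):=\int\Lambda_f\Lambda_{f'}\,d\PP_{\bar g}=\Big(1+\int\frac{vv'}{4B^2-\bar g^2}\,d\nu\Big)^m .
\]
We use $1+a\le e^a$, integrate over $v'$, and note that $4B^2-\bar g^2\ge3B^2$. This gives
\[
\chi:=\E\,\Gamma(f,f')^2\le\E e^{t\norm{v}_\nu^2},\qquad t=\frac{m^2\tau^2}{4B^4}.
\]

We claim that $\chi\le6/5$. For $\delta=B/(20m)$, the bound $\norm{v}_\nu\le2B$ gives $\chi\le e^{0.16}\le6/5$. Under \eqref{lowcond} with small $c_1$, we have $t\tau^2\le1/4$. Let $Z$ be a standard Gaussian vector in the range of $P_\la$. Then
\[
\E e^{t\norm{P_\la v}_\nu^2}=\E e^{\sqrt{2t}\inner{v,Z}_\nu}\le\E e^{t\tau^2\norm{Z}_\nu^2}\le e^{2t\tau^2\operatorname{rank}P_\la}.
\]
By \eqref{spectral}, $\chi\le\exp(4t\tau^2\NN(\la)+4t\la D^2)$. This is at most $6/5$ if $c_1$ is small enough.

Suppose that an estimator has error at most $\rho/8$ with probability at least $19/20$ under every $\PP_{A(f)}$. Put $S=\int\Lambda_f\mathbf 1\{d(\fz,f)\le\rho/8\}\,d\mu(f)$, so that $\int S\,d\PP_{\bar g}\ge19/20$. The triangle inequality and the Cauchy--Schwarz inequality give
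\[
(19/20)^2\le\int S^2d\PP_{\bar g}\le\E\big[\mathbf 1\{d(f,f')\le\rho/4\}\,\Gamma(f,f')\big]\le(2\chi/3)^{1/2}\le(4/5)^{1/2}.
\]
This is false, since $(19/20)^4>0.81$. Hence $\RR_m\ge\rho/8$. For the last assertion, take $\la=\delta^{2/(1+b)}$ in \eqref{lowcond}.
\end{proof}

Since $\omega$ is monotone, the two theorems have the following consequence. It involves no kernel and no quantitative compactness.

\begin{corollary}
Let Assumptions~\ref{as:sol}--\ref{as:comp} hold with $Y=\mathbb R$ and $M,\Sigma\ge3B$. Then $\RR_m=O(m^{-a})$ for some $a>0$ if and only if $\omega(\delta)=O(\delta^{a'})$ as $\delta\to0$ for some $a'>0$. For each $a>0$, we have $\RR_m\asymp(\log m)^{-a}$ if and only if $\omega(\delta)\asymp(\log(1/\delta))^{-a}$.
\end{corollary}

We now drop independence. Suppose that $A(\hat f)+\xi$ is observed, where $\xi$ is any $\delta$-sub-Gaussian element of $\LL$. If $\nu$ is uniform on $m$ fixed design points, this is regression with a sub-Gaussian error vector of variance proxy $m\delta^2$ and arbitrarily dependent coordinates. Let $\RR^*(\delta)$ be the infimum of all $r$ for which some map $\Phi:\LL\to\HH$ satisfies
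\[
\PP\{d(\Phi(A(f)+\xi),f)>r\}\le1/20
\]
for all $f\in Q$ and all such $\xi$. Here $\PP$ denotes outer probability.

\begin{theorem}\label{thm:general}
Let $A(Q)\subset\GG$ satisfy Assumption~\ref{as:comp}. For all $\delta>0$,
\[
\tfrac12\,\omega^*(\delta/5)\le\RR^*(\delta)\le\omega^*(3C_0\delta)
\qquad\text{and}\qquad\omega(\delta)\le8\,\RR^*(8\delta).
\]
\end{theorem}

\begin{proof}
Given $(q_f)$, let $\Phi(h)$ be any $f\in Q$ with $q_f(A(f)-h)\le3C_0\delta$, if there is one. By \eqref{tail}, the true solution has this property with probability at least $19/20$. This proves the upper bound.

For the lower bound, let $\Phi$ achieve the radius $r$. Choose an orthogonal projection $P$ of finite rank with $\norm{A(f)-PA(f)}_\nu\le\delta/10$ on $Q$. For $f\in Q$, let $V_f$ be the set of all $v$ in the span of $A(f)$ and the range of $P$ for which $d(\Phi(A(f)+v),f)>r$.

Apply Lemma~\ref{lem:dual} to $V_f$ with $\tau=\delta$. In case (b), multiplication by a random sign would give a $\delta$-sub-Gaussian noise under which $\Phi$ fails with probability at least $1/2$. So some admissible $q_f'$ satisfies $q_f'\ge\delta/3$ on $V_f$. Put $q_f=q_f'\circ P$. If $q_f(A(f)-h)\le\delta/5$, then \eqref{lip} gives
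\[
q_f'(Ph-A(f))\le\delta/5+0.126\,\delta<\delta/3 .
\]
Thus $Ph-A(f)\notin V_f$, that is, $d(\Phi(Ph),f)\le r$. The point $\Phi(Ph)$ does not depend on $f$, so $\omega^*(\delta/5)\le2r$.

Finally, let $0<\rho<\omega(\delta)$, and draw $f,f'$ independently from an $(8\delta,\rho/4)$-prior. The element $A(f)+A(f')-\E A(f)$ is an observation of $f$, and also of $f'$, with $8\delta$-sub-Gaussian noise. A map achieving the radius $r$ at this level forces $d(f,f')\le2r$ with probability at least $9/10$. Hence $r>\rho/8$.
\end{proof}

\section{Unknown design distribution}\label{sec:design}
In \cite{Abh} the distribution $\nu$ is unknown. In the RKHS setting, a single estimator attains the modulus of every design. We write $\omega_\nu$ to show the dependence on $\nu$.

\begin{theorem}\label{thm:design}
Let Assumptions~\ref{as:sol} and~\ref{as:ker} hold, and let $\E[e^{t\varepsilon}|x]\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. For every $\rho_0>0$ there is an estimator, not depending on $\nu$, such that for every $\nu$ and every $\hat f\in Q$,
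\[
d(\fz,\hat f)\le4\,\omega_\nu\big(Cm^{-1/2}\log^2m\big)+\rho_0
\]
with confidence $1-2/m$. The constant $C$ depends only on $B,D,\kappa,\sigma$.
\end{theorem}

\begin{proof}
Use the batches of size $k$ from Section~\ref{sec:conv}, and let $T_j$ be the empirical covariance operator of batch $j$. Put $\beta=C_2\kappa^2m^{-1}\log^2m$ with a large absolute constant $C_2$. By Proposition~\ref{prop:op}, with confidence $1-1/m$,
\[
\tfrac12(T_\nu+\beta)\le T_j+\beta\le\tfrac32(T_\nu+\beta)\qquad(1\le j\le J).
\]
We condition on inputs with this property.

The compact operators on $\HH'$ form a separable space. So we can fix in advance a sequence of distributions whose covariance operators are norm dense among all covariance operators. Let $\nu'$ be its first member with $\norm{T_{\nu'}-T_1}\le\beta/2$. Then
\begin{equation}\label{comp}
T_{\nu'}\le5(T_j+\beta),\qquad T_\nu\le5(T_{\nu'}+\beta).
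\end{equation}

Let $g_j=(T_j+\beta)^{-1}\frac1k\sum_iy_iK(x_i,\cdot)$, where the sum runs over batch $j$. The functionals $\EE_j(h)=\norm{g_j-h}_{\nu'}^2$ are conditionally independent. For the norm of $\LL(\nu')$ and $g=A(\hat f)$, we have $\Delta_j(h,h')-\Delta(h,h')=2\inner{g_j-g,v}_{\nu'}$ with $v=h'-h$. Put $\phi=(T_j+\beta)^{-1}I_{\nu'}^*v$. Then
\[
\inner{g_j-g,v}_{\nu'}=\frac1k\sum_i\varepsilon_i\phi(x_i)-\beta\inner{g,\phi}_{\HH'},
\]
and \eqref{comp} gives $\frac1k\sum_i\phi(x_i)^2+\beta\norm{\phi}_{\HH'}^2\le5\norm{v}_{\nu'}^2$. The first term is therefore sub-Gaussian with variance proxy $5\sigma^2\norm{v}_{\nu'}^2/k$. The second is at most $D\sqrt{5\beta}\norm{v}_{\nu'}$ in absolute value. So \eqref{dev} holds with $\gamma=Cm^{-1}\log^2m$. As in the proof of Theorem~\ref{thm:upper}, with $\eta=1/m$, we obtain an estimator with error at most $\omega_{\nu'}(\delta)+\rho_0$, where $\delta=Cm^{-1/2}\log^2m$.

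It remains to compare the moduli. Let $0<\rho<\omega_{\nu'}(\delta)$. Take an $(8\delta,\rho/4)$-prior for $\nu'$, and put $v=A(f)-\E A(f)\in\HH'$. For $u\in\LL(\nu)$ and $\phi=(T_{\nu'}+\beta)^{-1}I_\nu^*u$, we have
\[
\inner{v,u}_\nu=\inner{v,\phi}_{\nu'}+\beta\inner{v,\phi}_{\HH'},\qquad
\norm{\phi}_{\nu'}^2+\beta\norm{\phi}_{\HH'}^2\le5\norm{u}_\nu^2 .
\]
The second summand is centred and bounded by $2D\sqrt{5\beta}\norm{u}_\nu$. By Hoeffding's lemma and the Cauchy--Schwarz inequality, $v$ is $C\delta$-sub-Gaussian in $\LL(\nu)$. Proposition~\ref{prop:prior} gives $\omega_\nu(3C_0C\delta)\ge\rho/4$, which completes the proof.
\end{proof}

\section{Explicit rates under source condition}\label{sec:rates}
The familiar upper bounds correspond to seminorms that do not depend on $h$. Let
\[
\omega_0(\epsilon)=\sup\{d(f,f'):f,f'\in Q,\ \norm{A(f)-A(f')}_\nu\le\epsilon\},
\]
and let $g_1,\dots,g_n$, $n\ge2$, be distinct points forming an $\epsilon$-net of $A(Q)$. The normalized differences of the $g_i$, divided by $2\sqrt{\log n}$, define an admissible seminorm. It gives $\omega(\delta)\le\omega_0(4\epsilon+4\delta\sqrt{\log n})$, which is the stability estimate evaluated at the prediction rate. The effective dimension enters in a similar way.

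\begin{corollary}\label{cor:scale}
Let $d$ be the norm distance in a Hilbert space $\HH$ with a Hilbert scale $(\HH_a)$. Let $Q\subset\{f:\norm{f-\bar f}_{\HH_r}\le R\}$ with $r>0$. Suppose that Assumptions~\ref{as:sol}, \ref{as:noise} and~\ref{as:ker} hold, that $A:Q\to\HH'$ is Lipschitz continuous, and that $\NN(\la)\le C\la^{-b}$. Suppose that \eqref{classical} holds for all $f,f'\in Q$, with $p\ge0$ and $0<s\le1$. Then
\[
\RR_m\le C'\Big(\frac{\log^3m}{m}\Big)^{\frac{sr}{2(p+r)+2b(p+r-sr)}} .
\]
\end{corollary}

\begin{proof}
Put $\theta=sr/(p+r)\le1$. Interpolation and \eqref{classical} give $d(f,f')\le C\norm{A(f)-A(f')}_\nu^\theta$. Use the admissible seminorm $q(v)=\norm{P_\la v}_\nu/\sqrt{\operatorname{rank}P_\la}$, with $q=0$ if $P_\la=0$. If $q(A(f)-A(f'))\le2\delta$, then \eqref{spectral} shows that $z=d(f,f')$ satisfies
\[
z^{2/\theta}\le C_3(\la^{-b}\delta^2+\la z^2).
\]
Put $z_0=\delta^{\theta/(1+b-b\theta)}$ and $\la=z_0^{2/\theta-2}/(2C_3)$. If $z\ge z_0$, the last term can be absorbed on the left, and we get $z\le Cz_0$. Hence $\omega(\delta)\le Cz_0$, and Theorem~\ref{thm:upper} applies.
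\end{proof}

For the Tikhonov estimator, \cite{Abh} obtains the smaller exponent in which $p+r-sr+s$ replaces $p+r-sr$. Corollary~\ref{cor:scale} holds for all $r>0$ and does not need the reverse of \eqref{classical}, which is assumed there in the oversmoothing case.

The first example shows the gain from letting the seminorm depend on the data. It is a version of the errors-in-variables problem. Its non-identifiability and the remedy of sample splitting are classical \cite{Rei,AK}.

\begin{example}[An unknown gain]\label{ex:gain}
Let $\nu$ be uniform on $X=\{1,\dots,n\}$ with $n$ large. Put $Y=\mathbb R^2$, $k=\lceil\log^4n\rceil$ and $m=\lfloor nk^2/2\rfloor$. Let $Q$ consist of the pairs $(\varphi,t)$ with $\varphi:X\to[-1,1]$, $\norm{\varphi}_\nu^2\ge1/(4k)$ and $|t|\le1$. Let $A(\varphi,t)=(\varphi,t\varphi)$, and let the loss be $|t-t'|$. We claim that
\[
\RR_m\le Cm^{-1/2}\log^{7/2}m,\qquad\RR^*(m^{-1/2})\ge c\log^{-4}m .
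\]

For $h=(h_1,h_2)$, put $u=h_1/\norm{h_1}_\nu$, with $u=0$ if $h_1=0$. The seminorm
\[
q_h(v)=\tfrac13\big(n^{-1/2}\norm{v_1}_\nu+|\inner{v_1,u}_\nu|+|\inner{v_2,u}_\nu|\big)
\]
is admissible. If $q_h(A(\varphi,t)-h)\le\delta\le1/(12\sqrt{nk})$, then $\norm{h_1}_\nu\ge1/(4\sqrt k)$ and $\big|t\norm{h_1}_\nu-\inner{h_2,u}_\nu\big|\le3\delta$. Thus $\omega(\delta)\le24\sqrt k\,\delta$ for such $\delta$. For large $n$ this range contains $\delta_m$, and Theorem~\ref{thm:upper} gives the first bound.

For the second, let $e_0,\dots,e_k$ be independent and uniform in $\{-1,1\}^n$. Put $\varphi=\frac1k\sum_{l=1}^ke_l$ and $\varphi'=\frac1{k+1}\sum_{l=0}^ke_l$. Then
\[
A(\varphi,0)+\tfrac1k(0,e_0)=A(\varphi',\tfrac1k)+\tfrac1k(\varphi'-e_0,\,e_0-\varphi').
\]
Given $\varphi$ and $\varphi'$ respectively, each noise term is centred and independent across the points of $X$. By Hoeffding's lemma, both are conditionally $m^{-1/2}$-sub-Gaussian. Both parameters lie in $Q$ with probability tending to one, and their distance is $1/k$. Hence $\RR^*(m^{-1/2})\ge1/(2k)$. By Theorem~\ref{thm:general}, the first bound cannot be reached with a fixed seminorm, or with one that depends only on the solution.
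\end{example}

The second example shows that the gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} cannot be closed.

\begin{example}[Both exponents are sharp]
Let $M,\Sigma\ge3B$. If $A(f)$ is the constant function $f\in[-1,1]$, then $\omega(\delta)\le2\delta$, while the two-point bound gives $\RR_m\ge cm^{-1/2}$. So the exponent $1/2$ in Theorem~\ref{thm:upper} is sharp.

Now let $0<b<1$, let $\nu$ be uniform on $[0,1]$, and put $\phi_j(x)=\sqrt2\cos(\pi jx)$. Take
\[
Q=\Big\{f\in\ell^2:\sum_{j\ge1}j^{1/b}f_j^2\le1\Big\},\qquad A(f)=\sum_jf_j\phi_j,
\]
with the loss $d(f,f')=\big|\norm{f}_{\ell^2}-\norm{f'}_{\ell^2}\big|$. Assumption~\ref{as:ker} holds for the kernel $\sum_jj^{-1/b}\phi_j\otimes\phi_j$, and $\NN(\la)\le C\la^{-b}$.

For $\delta\le1$, let $f$ have independent symmetric entries $\pm\delta/2$ in its first $\lfloor\delta^{-2b/(1+b)}\rfloor$ places and zeros elsewhere. Then $f\in Q$. Comparison of random signs with Gaussian variables gives $\E q(A(f))\le\sqrt{\pi/2}\,\delta/2\le\delta$ for every admissible $q$. Taking $h=0$ and using $0\in Q$, we get $\omega(\delta)\ge c\delta^{1/(1+b)}$.

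On the other hand, let $n=\lceil m^{2b/(2+b)}\rceil$ and $a^2=\sum_{j\le n}\hat f_j^2$. Average the vectors $(y_i\phi_j(x_i))_{j\le n}$ over each half of the sample, and let $S$ be the inner product of the two averages. Each average has covariance matrix at most $C/m$ times the identity. So $\E S=a^2$ and $\operatorname{Var}S\le C(a^2/m+n/m^2)$. By Chebyshev's inequality, $\sqrt{\max(S,0)}$ estimates $\norm{\hat f}_{\ell^2}$ with error at most $C(n^{1/4}m^{-1/2}+n^{-1/(2b)})$ with confidence $19/20$. Hence $\RR_m\le Cm^{-1/(2+b)}$.

It follows that $\omega(cm^{-\zeta})/\RR_m\to\infty$ for every $\zeta<(1+b)/(2+b)$ and every $c>0$. So the exponent in Theorem~\ref{thm:lower} is sharp.
\end{example}

\appendix
\section{Probabilistic bounds}

\begin{proposition}\label{prop:bern}
Let Assumptions~\ref{as:sol} and~\ref{as:noise} hold, let $g=A(\hat f)$, and let $\EE_j(h)$ be the mean of $\norm{h(x_i)-y_i}_Y^2$ over $k$ observations. Then \eqref{dev} holds with probability at least $1-2e^{-t}$ for every $\gamma\ge64(B+M+\Sigma)^2/k$.
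\end{proposition}

\begin{proof}
The variable $\zeta=\norm{h(x)-y}_Y^2-\norm{h'(x)-y}_Y^2$ has mean $\Delta(h,h')$ and satisfies $|\zeta|\le\norm{h(x)-h'(x)}_Y(4B+2\norm{\varepsilon}_Y)$. Assumption~\ref{as:noise} gives $\E[\norm{\varepsilon}_Y^l\,|\,x]\le\frac12l!\,\Sigma^2M^{l-2}$ for $l\ge2$. Hence $\E|\zeta|^l\le\frac12l!\,Vc^{l-2}$ with
\[
V=(32B^2+8\Sigma^2)\norm{h-h'}_\nu^2,\qquad c=16B(B+M).
\]
By Bernstein's inequality \cite[Theorem~2.10]{BLM}, the mean of $k$ copies of $\zeta$ is within $\sqrt{2Vt/k}+ct/k$ of its expectation with probability at least $1-2e^{-t}$.
\end{proof}

The last estimate is standard. It is the operator Bernstein inequality \cite{Min} applied to the rank one operators generated by $(T_\nu+\beta)^{-1/2}K(x_i,\cdot)$, which have norm at most $\kappa^2/\beta$.

\begin{proposition}\label{prop:op}
Under Assumption~\ref{as:ker}, let $T_{\mathbf x}$ be the empirical covariance operator of $k$ independent inputs. There are absolute constants $c,C>0$ such that, for all $\beta>0$,
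\[
\PP\Big\{\big\|(T_\nu+\beta)^{-1/2}(T_{\mathbf x}-T_\nu)(T_\nu+\beta)^{-1/2}\big\|>\tfrac12\Big\}\le C\Big(1+\frac{\kappa^2}{\beta}\Big)e^{-ck\beta/\kappa^2}.
\]
\end{proposition}

\begin{thebibliography}{99}
\bibitem{Abh} Abhishake, \emph{Statistical inverse problems in Hilbert scales}, arXiv:2208.13289, 2022.
\bibitem{AHM} Abhishake, T. Helin and N. M\"ucke, \emph{Statistical inverse learning problems with random observations}, arXiv:2312.15341, 2023.
\bibitem{AK} J. D. Angrist and A. B. Krueger, \emph{Split-sample instrumental variables estimates of the return to schooling}, J. Bus. Econom. Statist. 13 (1995).
\bibitem{Aud} J.-Y. Audibert, \emph{Progressive mixture rules are deviation suboptimal}, NIPS 2007.
\bibitem{BC} A. R. Barron and T. M. Cover, \emph{Minimum complexity density estimation}, IEEE Trans. Inform. Theory 37 (1991).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
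\bibitem{Don} D. L. Donoho, \emph{Statistical estimation and optimal recovery}, Ann. Statist. 22 (1994).
\bibitem{DKRRY} C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum and G. Yona, \emph{Outcome indistinguishability}, STOC 2021.
\bibitem{EH} H. Egger and B. Hofmann, \emph{Tikhonov regularization in Hilbert scales under conditional stability assumptions}, Inverse Problems 34 (2018).
\bibitem{Fel} V. Feldman, \emph{A general characterization of the statistical query complexity}, COLT 2017.
\bibitem{FSSSSW} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth, \emph{The complexity of making the gradient small in stochastic convex optimization}, COLT 2019.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{JN} A. Juditsky and A. Nemirovski, \emph{On polyhedral estimation of signals via indirect observations}, Electron. J. Stat. 14 (2020).
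\bibitem{LR} M. J. van der Laan and D. Rubin, \emph{Targeted maximum likelihood learning}, Int. J. Biostat. 2 (2006).
\bibitem{Min} S. Minsker, \emph{On some extensions of Bernstein's inequality for self-adjoint operators}, Statist. Probab. Lett. 127 (2017).
\bibitem{NGW} R. Nickl, S. van de Geer and S. Wang, \emph{Convergence rates for penalized least squares estimators in PDE constrained regression problems}, SIAM/ASA J. Uncertain. Quantif. 8 (2020).
\bibitem{NR} G. Noarov and A. Roth, \emph{Optimal deterministic multicalibration and omniprediction}, arXiv:2606.20557, 2026.
\bibitem{Rei} O. Reiers\o l, \emph{Identifiability of a linear relation between variables which are subject to error}, Econometrica 18 (1950).
\bibitem{Tal} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159 (1987).
\bibitem{WH} F. Werner and B. Hofmann, \emph{Convergence analysis of (statistical) inverse problems under conditional stability estimates}, Inverse Problems 36 (2020).
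\end{thebibliography}
\end{document}
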